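\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}

\title{Sorted Staircases for Universal Autoregressive Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{huang2017} that autoregressive neural networks can turn uniform noise into an arbitrarily good approximation, in distribution, of any positive continuous density.
First, we prove it by rounding the target to finitely many points and writing down one telescoping sum of sigmoids.
The proof uses no conditional distribution and no function approximation theorem. It applies to every probability distribution, and sorting the points makes the network invertible.
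Second, we use the same sum to show that two affine coupling layers are universal in the same sense.
\end{abstract}

\section{Introduction}

Variational inference is limited by the family from which the approximate posterior is chosen.
Inverse autoregressive flows \citep{kingma2016} enlarge this family by passing noise $y$ through a map whose $i$-th output depends only on $y_1,\dots,y_i$.
\citet[Proposition~1]{huang2017} gave the following justification for such maps.
If $X$ has a positive continuous density on an open subset of $\R^m$ and $Y$ is uniform on $(0,1)^m$, then there are autoregressive neural networks $G_n$ such that $G_n(Y)$ converges in distribution to $X$.

Two kinds of argument are available.
The first constructs an exact transport map and then approximates it.
The original proof shows that the conditional CDFs of $X$ send it to uniform noise \citep{hyvarinen1999}, inverts this map, and applies the universal approximation theorem \citep{cybenko1989} to the inverse.
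The last step needs care, because that theorem concerns continuous functions on compact sets and the inverse is already unbounded for a Gaussian target.
Nor does it guarantee that the approximants are invertible.
\citet{huang2018} obtain invertibility by additional approximation arguments for monotone networks.
The streamlined version of \citet{jaini2019}, presented in \citet[Section~3.4.3]{kobyzev2021}, still rests on the existence of a triangular transport map \citep{bogachev2005} and on a density theorem for a class of functions.

The second kind of argument generates all coordinates from one scalar noise variable \citep{bailey2018,perekrestenko2020}.
The work closest to ours is \citet{yang2022}.
Like \citet{lu2020}, they replace the target by a finitely supported distribution.
They then build a piecewise linear curve that pauses at each atom, allot a small mass to each connecting segment, represent the curve by a ReLU network, and estimate the error in a Wasserstein or kernel distance.
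Their aim is approximation rates, but a function of $y_1$ alone is autoregressive, so this is also the simplest earlier route we know to the statement above.
For $m\geq2$ it does not give a flow: the map is not injective and its output has no density.

We make two contributions.
The main one is a shorter proof of the theorem.
We keep the finitely supported target and the scalar driving variable of \citet{yang2022}, and replace their interpolation, mass allocation, representation lemma and distance estimate by the pointwise limit of one formula.
Invertibility, which costs extra work on the first route and is absent from the second, comes from listing the atoms in order of their first coordinate and adding a small multiple of $y$.
The only outside facts we use are bounded convergence and the characterization of convergence in distribution by bounded Lipschitz functions.
The second contribution is a by-product: two affine coupling layers suffice for convergence in distribution.

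\section{Sorted Staircase Networks}
\label{sec:net}

Throughout, $Y\sim\mathrm{Unif}((0,1)^m)$ and $|\cdot|$ is the maximum norm.
As in \citet{cybenko1989}, the activation $\sigma:\R\to\R$ is any continuous function with limits $0$ at $-\infty$ and $1$ at $+\infty$.
The logistic function is an example. So is $\max(u,0)-\max(u-1,0)$, which covers ReLU networks.

Let $Z$ be a random vector with finitely many values $a_0,\dots,a_K\in\R^m$, taken with positive probabilities $p_0,\dots,p_K$.
Number the values so that their first coordinates are nondecreasing.
Put $t_k=\sum_{l<k}p_l$, so that $0=t_0<t_1<\dots<t_{K+1}=1$.
For $\varepsilon>0$, the \emph{staircase network} of $Z$ is
\begin{equation}
\label{eq:net}
F_\varepsilon(y)=\varepsilon y+s(y_1),
\qquad
s(u)=a_0+\sum_{k=1}^{K}(a_k-a_{k-1})\,\sigma\!\left(\frac{u-t_k}{\varepsilon}\right).
\end{equation}
It has one hidden layer and a diagonal skip connection.
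Its $i$-th output is connected only to $y_1$ and $y_i$, so it is autoregressive.

If $\sigma$ is nondecreasing, $F_\varepsilon$ is also invertible.
Indeed, each $a_k-a_{k-1}$ has a nonnegative first coordinate, so the first component $s_1$ of $s$ is nondecreasing.
Hence $\varphi(u)=\varepsilon u+s_1(u)$ is a continuous increasing bijection of $\R$, and $F_\varepsilon(y)=x$ has the unique solution
\begin{equation}
\label{eq:inv}
y_1=\varphi^{-1}(x_1),\qquad y_i=\frac{x_i-s_i(y_1)}{\varepsilon}\quad(i\geq2).
\end{equation}
If $\sigma$ is moreover smooth, the Jacobian is triangular with determinant $\varepsilon^{m-1}(\varepsilon+s_1'(y_1))>0$, as the change of variables formula requires.

\section{Staircase Networks as Universal Approximators}
\label{sec:univ}

We first treat a target with finitely many values and then pass to a general one by rounding.
The lemma combines two classical devices: sampling a finite distribution by cutting up the unit interval, and steepening a sigmoid into a step.

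\begin{lemma}
\label{lem:finite}
\textbf{Sampling a finite distribution.}
As $\varepsilon\downarrow0$, $F_\varepsilon(Y)$ converges almost surely to a random vector with the same distribution as $Z$.
\end{lemma}

\begin{proof}
On the event $t_j<Y_1<t_{j+1}$, the $k$-th sigmoid in \eqref{eq:net} tends to $1$ if $k\leq j$ and to $0$ if $k>j$. Therefore
\[
F_\varepsilon(Y)\longrightarrow a_0+\sum_{k=1}^{j}(a_k-a_{k-1})=a_j .
\]
These events are disjoint, and their probabilities $p_0,\dots,p_K$ sum to one.
\end{proof}

\begin{proposition}
\label{prop:main}
\textbf{Autoregressive networks approximate every distribution.}
Let $X$ be any random vector in $\R^m$.
There are autoregressive neural networks $G_n$ of the form \eqref{eq:net} such that $G_n(Y)$ converges in distribution to $X$.
If $\sigma$ is nondecreasing, each $G_n$ is a bijection of $\R^m$, with inverse \eqref{eq:inv}.
\end{proposition}

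\begin{proof}
Let $Z_n=\lfloor nX\rfloor/n$ (coordinatewise) if $|X|\leq n$, and $Z_n=0$ otherwise.
Then $Z_n$ takes finitely many values and $Z_n\to X$ pointwise.
By Lemma~\ref{lem:finite}, the staircase networks of $Z_n$ satisfy $F_\varepsilon(Y)\to S_n$ almost surely, where $S_n$ is distributed as $Z_n$.
By bounded convergence, we can choose one of them, $G_n$, with
\[
\E\bigl[\min(1,|G_n(Y)-S_n|)\bigr]\leq 1/n .
\]
Let $h:\R^m\to\R$ be bounded and Lipschitz, so that $|h(x)-h(x')|\leq C\min(1,|x-x'|)$ for some constant $C$. Since $\E[h(S_n)]=\E[h(Z_n)]$,
\[
\bigl|\E[h(G_n(Y))]-\E[h(X)]\bigr|\leq \frac{C}{n}+\bigl|\E[h(Z_n)]-\E[h(X)]\bigr|,
\]
and the right side tends to $0$ by bounded convergence.
Convergence of these expectations for all bounded Lipschitz $h$ is equivalent to convergence in distribution \citep[Lemma~2.2]{vaart1998}.
\end{proof}

The theorem of \citet{huang2017} is the case in which $X$ has a positive continuous density on an open set.
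The sorting and the term $\varepsilon y$ serve only to make the network invertible.
If one wants a plain one-hidden-layer network without a skip connection, $\varepsilon y$ can be deleted and both convergence proofs are unchanged.
The noise can also be Gaussian, or any random vector whose first coordinate has a continuous CDF: choose the $t_k$ so that $P(Y_1\leq t_k)=\sum_{l<k}p_l$, with $t_0=-\infty$ and $t_{K+1}=+\infty$.

\section{Two Affine Layers}
\label{sec:affine}

The proof of the theorem is now complete, and this section records a further use of the formula.
The flows of \citet{kingma2016} and \citet{dinh2017} are built from layers whose $i$-th output is affine in the $i$-th input.
Network \eqref{eq:net} has this property in every coordinate but the first, and a second layer removes the exception.

Split $y=(y^A,y^B)$ into its first $d$ and last $m-d$ coordinates, where $1\leq d<m$.
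An \emph{affine coupling layer} leaves one block unchanged, and scales and shifts the other by amounts that a neural network computes from the unchanged block.
\citet[Theorem~1]{koehler2021} show that three such layers, with equal blocks and Gaussian noise, approximate every absolutely continuous distribution of bounded support in the Wasserstein distance $W_2$.
We borrow their idea of shrinking one block and writing into it a discrete code for the other.

\begin{proposition}
\label{prop:affine}
\textbf{Two affine coupling layers approximate every distribution.}
Let $X$ be any random vector in $\R^m$ and fix $1\leq d<m$.
There are compositions $H_n$ of two affine coupling layers such that $H_n(Y)$ converges in distribution to $X$.
\end{proposition}

\begin{proof}
Move each value of $Z_n$ by at most $1/n$ so that the last coordinates of the values are distinct. We still have $Z_n\to X$.
This time number the values $a_0,\dots,a_K$ by increasing last coordinate, and define $t_k$ and $s$ as before.
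Let $c_k$ be the midpoint of the last coordinates of $a_{k-1}$ and $a_k$, and define $r$ by the same formula as $s$ with $c_k$ in place of $t_k$.
The two layers are $(y^A,y^B)\mapsto(y^A,x^B)\mapsto(x^A,x^B)$, where
\[
x^B=\varepsilon y^B+s^B(y_1),\qquad x^A=\varepsilon y^A+r^A(x_m).
\]
Fix $y$ with $t_j<y_1<t_{j+1}$ and let $\varepsilon\downarrow0$.
The sum in $s$ telescopes as in Lemma~\ref{lem:finite}, so $x^B\to a_j^B$.
Consequently $(x_m-c_k)/\varepsilon$ tends to $+\infty$ for $k\leq j$ and to $-\infty$ for $k>j$.
The sum in $r$ therefore telescopes too, and $x^A\to a_j^A$.
So the conclusion of Lemma~\ref{lem:finite} holds for these compositions.
This is the only property of $F_\varepsilon$ used in the proof of Proposition~\ref{prop:main}, and that proof applies unchanged.
\end{proof}

One coupling layer is not enough, since the block that it leaves unchanged stays uniform.

\section{Discussion and Future Work}

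Universality of autoregressive networks in distribution follows from rounding and a telescoping sum, and it needs no regularity of the target.
The proof also shows how little this mode of convergence demands.
For $m\geq2$, the vector $F_\varepsilon(Y)$ lies within $\varepsilon$ of a curve, and the noise coordinates other than the first only thicken that curve.
Like the original proposition, ours makes no assertion about convergence of densities or about the KL divergence minimized in variational inference.
Better-conditioned constructions are studied by \citet{draxler2024}, and approximation in total variation by continuous-time flows is studied by \citet{alvarez2026}.
It would be interesting to know whether such stronger guarantees admit proofs as short as the one given here.

\end{document}
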